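# Price probabilities and Bayes' rule: a short proof of Massari's efficiency theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massari (2021) compares Bayes' rule with the forecasts obtained by normalizing one-period state prices. His main theorem says that these forecasts match Bayes' rule whenever some trader is right. With CRRA traders, they are moreover super-efficient, universal-efficient or sub-efficient according as risk aversion is above, equal to or below one. I give a short, self-contained proof, for the same class of utilities and for heterogeneous CRRA coefficients. It needs no formula for equilibrium prices, no convergence rate for consumption and no Rényi divergence. I also make explicit a regularity condition on beliefs, satisfied by distinct i.i.d. models, and show by two counterexamples that the theorem is false without it.

Keywords: Market Selection, Non-Bayesian Learning, State Prices, Upcrossings.

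JEL Classification: C53, D53, D83

## 1 Introduction

A market in which traders disagree acts as a learning rule: wealth moves toward those whose forecasts have done well, and prices follow (Sandroni, 2000; Blume and Easley, 2006). Under log utility that rule is Bayes' rule (Rubinstein, 1974; Blume and Easley, 1993). Theorem 1 of Massari (2021) describes how the market compares with Bayes' rule under other utilities. This paper gives a simpler proof of it.

As Massari observes, the comparison reduces to the behavior of $D$, the running product of one-period bond prices, net of discounting. He controls $D$ through an exponential convergence rate for marginal utilities, a two-case computation involving Rényi divergences, and an analysis of posteriors that fail to concentrate. I replace these with three elementary arguments.

- **Counting upcrossings.** A trader's consumption falls between two dates only if someone else gave a higher probability to what happened in between. So the marginal utility of a correct trader rarely crosses any given level upward. This bounds $D$ for all utilities at once.
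- **Choosing one trader.** Market clearing provides a trader whose expected consumption does not fall, and one whose expected consumption does not rise. Jensen's inequality for one of them shows that $D$ is monotone.
- **Pricing a long bond.** The limiting price of a long bond is an explicit function of current consumption shares. Averaging then produces a path on which $\ln D$ diverges.

One point about the hypotheses should be stated plainly. I work from Massari's manuscript of November 7, 2019, and have not checked it against the journal text. It invokes assumptions "A0–A5" but lists only A0–A4, and it asks that beliefs be orthogonal, with distinct i.i.d. measures as its example. If this means only mutual singularity, the theorem is false (Proposition 2). I therefore supply an assumption A5, which concerns beliefs alone and holds for distinct i.i.d. or irreducible Markov models. Under it I prove every assertion of the theorem. For $C^2$ utilities, the well-specified assertion needs neither A5 nor orthogonality (Proposition 1).

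Several ingredients are borrowed. The reduction to $D$, the monotonicity of $D$, and the idea of alternating between two models are from Massari (2021); see also Dindo and Massari (2020). The comparability of prices and Bayesian likelihoods is from Massari (2017). I reprove all that I use. The role of unit risk aversion in the effect of disagreement on prices appears in Varian (1985). The factorization of prices into a consensus belief and a discount factor is in Jouini and Napp (2007), and Jouini et al. (2010) study the resulting discount rates. Applying Jensen's inequality to reciprocal marginal utility is familiar from Rogerson (1985). Counting upcrossings is Doob's device, and integrating the count over levels is Banach's.

Sections 2 and 3 set up the model, and Section 4 states the results. Appendix A.1 contains the whole proof of the theorem. Appendix A.2 concerns only the role of A5.

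## 2 Environment

At each date $t\ge1$ a state is drawn from a finite set $\mathcal S$. A path is $\sigma=(\sigma_1,\sigma_2,\dots)$, and $\sigma^t$ is its history up to date $t$. I write $h,w$ for finite histories, $|h|$ for length and $hw$ for concatenation. For a probability $p$ on paths, $p(w|h)=p(hw)/p(h)$.

The set of models $\mathcal P=\{p^1,\dots,p^I\}$, with $I\ge2$, consists of pairwise orthogonal (mutually singular) probabilities. Bayesian model averaging with prior weights $\mu_i>0$ is
$$p^{BMA}(h)=\sum_i\mu_i\,p^i(h).$$

The proof of the theorem quotes one textbook result (Durrett, 2019, Section 4.3).

**Fact.** *If the probabilities $P$ and $R$ have the same null finite histories, then $R(\sigma^t)/P(\sigma^t)$ is a nonnegative $P$-martingale and has a finite limit $P$-a.s. If $P$ and $R$ are orthogonal, the limit is $0$ $P$-a.s.*

## 3 Price probabilities

Markets are complete. Trader $i$ has belief $p^i$ and maximizes $E^i\sum_t\beta^tu_i(c^i(\sigma^t))$ subject to a date-zero budget constraint. A unit of consumption at history $h$ costs $q(h)$, with $q(\emptyset)=1$.

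### 3.1 Assumptions

The first five assumptions are Massari's.

- **A0:** There are finitely many traders.
- **A1:** Each $u_i$ is strictly increasing, concave and $C^1$ on $(0,\infty)$, with $u_i'(0+)=\infty$.
- **A2:** All beliefs have the same null finite histories.
- **A3:** Total endowment is $1$ at every history.
- **A4:** The discount factor $\beta\in(0,1)$ is common.

Likelihood ratios are undefined at null histories, so these are discarded throughout. The last assumption is the one I supply.

- **A5:** There is $K<\infty$ such that, for all $i,j$, all histories $h$ and all states $s$,

  (a) $\sum_w p^i(w|h)\,\mathbf 1\{\max_k p^k(w|h)>p^i(w|h)\}\le K$, where $w$ ranges over all finite continuations;

  (b) $p^j(s|h)\le K\,p^i(s|h)$.

Part (a) says that, counting from any history, the expected number of dates at which a wrong model is ahead of the true one is at most $K$.

For distinct i.i.d. models, (b) follows from A2. By Markov's inequality, the continuations of length $n$ contribute at most $\sum_{k\ne i}\big(\sum_s\sqrt{p^i(s)p^k(s)}\big)^n$ to the sum in (a), and this is summable. The same argument on blocks covers Markov chains with distinct irreducible transition matrices.

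### 3.2 Sequential normalization

As in Massari (2021), fix an equilibrium with initial consumptions $c_0^i>0$. Put $Q(h)=q(h)/\beta^{|h|}$. Consumption is interior by A1, so the first-order conditions and market clearing read
$$Q(h)=p^i(h)\,\frac{u_i'(c^i(h))}{u_i'(c^i_0)}\quad\text{for all } i,\qquad\sum_ic^i(h)=1.\tag{1}$$

**Definition 1.** *The forecasting rule $p^{SNNL}$, abbreviated $r$, is given by $r(s|h)=Q(hs)/\sum_{s'}Q(hs')$.*

Equivalently,
$$r=\frac QD,\qquad\text{where}\quad D(\sigma^t)=\prod_{\tau=0}^{t-1}Z(\sigma^\tau),\quad Z(h)=\sum_s\frac{Q(hs)}{Q(h)}.\tag{2}$$
Here $\beta Z(h)$ is the price of a one-period bond.

In a *CRRA economy*, $u_i'(c)=c^{-\gamma_i}$ with $\gamma_i>0$. Massari also admits the limit of a common coefficient $\gamma\to0$. There $Q=\max_ip^i$, and $r$ is the SNML rule of Roos and Rissanen (2008).

## 4 Asymptotic performance

### 4.1 The criterion

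**Definition 2** (Massari, 2021)**.** *Let $\Delta_t=\ln\big(p^{BMA}(\sigma^t)/p(\sigma^t)\big)$. The rule $p$ is*

- ***$\mathcal P$-efficient*** *if, for every $P\in\mathcal P$, the sequence $\Delta_t$ is bounded $P$-a.s.;*
- ***universal-efficient*** *if $\Delta_t$ is bounded on every path;*
- ***super-efficient*** *if it is $\mathcal P$-efficient, $\Delta_t$ is bounded above on every path, and $\Delta_t\to-\infty$ a.s. under some probability $\hat P$;*
- ***sub-efficient*** *if it is $\mathcal P$-efficient, $\Delta_t$ is bounded below on every path, and $\Delta_t\to+\infty$ a.s. under some probability $\hat P$.*

### 4.2 The efficiency theorem

**Theorem 1** (Massari)**.** *Under A0–A5, $p^{SNNL}$ is $\mathcal P$-efficient. In a CRRA economy it is moreover*

*i) super-efficient if every $\gamma_i>1$;*

*ii) universal-efficient if every $\gamma_i=1$;*

*iii) sub-efficient if every $\gamma_i<1$, including the limit case $\gamma=0$.*

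**Intuition:** The price $Q$ stays within a constant factor of the best likelihood in $\mathcal P$, and so does $p^{BMA}$. Any unbounded gain or loss therefore comes from the normalizer $D$. When one trader is right, his setbacks are too rare to move $D$ far. When the data keep consumption divided, $D$ keeps moving, in a direction set by the curvature of $c^{\gamma_i}$.

### 4.3 The role of A5

Part (a) of A5 is used only for $\mathcal P$-efficiency, and part (b) only to construct $\hat P$. Part (a) is unnecessary for smooth utilities, CRRA included.

**Proposition 1.** *Assume A0–A4, and let each $u_i'$ be Lipschitz on compact subintervals of $(0,1]$. Then $p^{SNNL}$ is $\mathcal P$-efficient, whether or not beliefs are orthogonal.*

In the generality of Theorem 1, however, neither part can be deleted.

**Proposition 2.** *There are economies with orthogonal beliefs, satisfying A0–A4, in which*

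*i) A5(a) holds, but $p^{SNNL}$ is universal-efficient for every common CRRA coefficient $\gamma>0$;*

*ii) A5(b) holds and the Bayesian posterior concentrates exponentially fast a.s. under every $P\in\mathcal P$, but $p^{SNNL}$ is not $\mathcal P$-efficient.*

## 5 Conclusion

The efficiency theorem follows directly from the first-order conditions and market clearing. The power form of CRRA utility plays little part. The proof uses only that $u_i'(1)/u_i'(c)=c^{\gamma_i}$ is strictly convex or strictly concave on $(0,1]$, so parts i) and iii) extend to all utilities with that curvature.

## A Appendix

### A.1 Proof of Theorem 1

**Lemma 1.** *There is $a>0$ such that, for all $h$ and $w$,*
$$\frac{Q(hw)}{Q(h)}\le\max_jp^j(w|h)\qquad\text{and}\qquad a\max_jp^j(h)\le Q(h)\le\max_jp^j(h).$$

*Proof.* Some trader $j$ has $c^j(hw)\ge c^j(h)$. For him, (1) and concavity give $Q(hw)/Q(h)\le p^j(w|h)$. Starting from the empty history gives the upper bound on $Q$. Since $c^j\le1$, the lower bound holds with $a=\min_ju_j'(1)/u_j'(c_0^j)$. ∎

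By Lemma 1, $p^{BMA}/Q$ lies between $\min_j\mu_j$ and $1/a$. Hence, by (2),
$$\Delta_t=\ln D(\sigma^t)+O(1),\tag{3}$$
and it remains to study $D$.

**Step 1: $\mathcal P$-efficiency.** Fix $P\in\mathcal P$. Let $E$ be expectation under $P$, and $E_t$ expectation given $\sigma^t$. Put $X_t=Q(\sigma^t)/P(\sigma^t)$, so that $X_0=1$ and $X_t\ge a$.

By the Fact, $r/P$ is a.s. bounded, so $D\ge aP/r$ is a.s. bounded away from zero. In the other direction, $Z(\sigma^t)=E_tX_{t+1}/X_t$ and $\ln Z\le Z-1$ give
$$\sup_n\,\ln D(\sigma^n)\le\frac1a\sum_{t\ge0}E_t(X_{t+1}-X_t)^+.\tag{4}$$
I show that this series is a.s. finite.

For $y>0$, let $N_y$ be the number of dates with $X_t\le y<X_{t+1}$. Let $h$ be the first history on the path at which $X\le y$; if there is none, $N_y=0$. Every upcrossing ends at a history $hw$ where $X$ is larger than at $h$, so that
$$P(w|h)<\frac{Q(hw)}{Q(h)}\le\max_jp^j(w|h).$$
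Conditioning on $h$ and applying A5(a) gives $EN_y\le K$.

Fix $M>1$ and let $T$ be the first date with $X_T>M$. Summing $Q\le\sum_jp^j$ over the histories at which $T$ occurs gives
$$M\,P(T<\infty)\le E[X_T;\,T<\infty]\le I.\tag{5}$$
Each rise of $X$ equals the length of the interval of levels it crosses. Therefore
$$E\sum_{t<T}E_t(X_{t+1}-X_t)^+=E\sum_{t<T}(X_{t+1}-X_t)^+\le\int_0^MEN_y\,dy+E[X_T;\,T<\infty]\le MK+I.$$
So the series in (4) is a.s. finite on $\{T=\infty\}$, an event of probability at least $1-I/M$. Let $M\to\infty$.

**Step 2: the bounds on every path.** In a CRRA economy put $y^i(h)=c^i(h)^{\gamma_i}$ and $\lambda_i=y^i(\emptyset)$. Then (1) says
$$Q(h)\,y^i(h)=\lambda_i\,p^i(h).\tag{6}$$
Since $\sum_sp^i(hs)=p^i(h)$, it follows that
$$Z(h)\sum_sr(s|h)\,c^i(hs)^{\gamma_i}=c^i(h)^{\gamma_i}.$$
The numbers $\bar c^{\,i}=\sum_sr(s|h)c^i(hs)$ sum to one, as do the $c^i(h)$.

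- If every $\gamma_i\ge1$, choose $i$ with $\bar c^{\,i}\ge c^i(h)$. Jensen's inequality gives $Z(h)\le1$, so $D$ is nonincreasing.
- If every $\gamma_i\le1$, choose $i$ with $\bar c^{\,i}\le c^i(h)$. Jensen's inequality gives $Z(h)\ge1$, so $D$ is nondecreasing.

By (3), this proves ii) and the one-sided bounds in i) and iii).

**Step 3: a divergent path.** Under $p^i$, the Fact gives $p^j/p^i\to0$ a.s. for $j\ne i$. Then $y^j\le\lambda_jp^j/(ap^i)\to0$, so $y^i\to1$ by market clearing. By (6), the ratio $f=Q/\sum_jp^j$ tends to $\lambda_i$. Since $0\le f\le1$, bounded convergence gives, as $n\to\infty$,
$$\sum_{|w|=n}Q(hw)=\sum_ip^i(h)\,E^i\big[f(\sigma^{|h|+n})\,\big|\,h\big]\longrightarrow\sum_i\lambda_ip^i(h).$$
Dividing by $Q(h)$,
$$\sum_{|w|=n}r(w|h)\,\frac{D(hw)}{D(h)}\longrightarrow\Phi(h):=\sum_iy^i(h).\tag{7}$$

Every history has an extension $h$ with $y^1(h)\in J:=[\frac1{2K},\frac12]$. Indeed, follow a $p^1$-typical continuation until $y^1>\frac12$, and then a $p^2$-typical one until the first date with $y^1\le\frac12$. By (6), Lemma 1 and A5(b), the last step divides $y^1$ by at most $K$.

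In cases i) and iii), the terms of $\Phi-1=\sum_i(y^i-c^i)$ are all negative or all positive, respectively. So at such an $h$,
$$|\Phi(h)-1|\ge2\eta:=\min_{y\in J}|y-y^{1/\gamma_1}|>0.$$
By (7), some further extension multiplies $D$ by at most $1-\eta$ in case i), and by at least $1+\eta$ in case iii).

Repeat these two extensions forever. Since $D$ is monotone, on the resulting path $D\to0$ in case i) and $D\to\infty$ in case iii). Take $\hat P$ to be the point mass on that path.

**The limit case $\gamma=0$.** For $Q=\max_jp^j$, Lemma 1 holds with $a=1$, so (3) and Step 1 apply. Also $Z\ge1$, because a sum of maxima is at least the maximum of the sums. Step 3 applies with $\lambda_i=1$ and $y^i=p^i/Q$. Here $y^i\to1$ under $p^i$ directly by the Fact, and $y^1\in J$ gives $\Phi\ge1+\frac1{2K}$ because some other $y^j$ equals $1$. ∎

### A.2 Proofs of the propositions

**Proof of Proposition 1.** Scale utilities so that $u_j'(c_0^j)=1$, and write $c_t^j=c^j(\sigma^t)$. By concavity,
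$$G^j_t:=u_j(c^j_{t+1})-u_j(c^j_t)-u_j'(c^j_{t+1})(c^j_{t+1}-c^j_t)\ge0.$$
By (1), the last terms cancel in $\sum_jE^jG_t^j$. The other terms telescope in $t$, so
$$\sum_t\sum_jE^jG^j_t\le\sum_j\big(u_j(1)-u_j(c^j_0)\big)<\infty.\tag{8}$$

Take $P=p^i$ and keep the notation of Step 1, so that $X_t=u_i'(c_t^i)$. The lower bound on $D$ and inequality (5) used neither A5 nor orthogonality. It therefore suffices to bound $D$ above on $\{T=\infty\}$.

Put $R_t=X_{t+1}/X_t$. Then $\ln(P/r)(\sigma^n)=\sum_{t<n}(\ln E_tR_t-\ln R_t)$, and so
$$E\ln\frac Pr(\sigma^{n\wedge T})\le E\sum_{t<T}(R_t-1-\ln R_t).\tag{9}$$
Let $\Lambda>0$ be a Lipschitz constant for $u_i'$ on the compact interval $\{c\le1:u_i'(c)\le M\}$. The quantity $G_t^i$ is the integral of $|u_i'(c)-X_{t+1}|$ over the interval between $c_t^i$ and $c_{t+1}^i$. For $t+1<T$ it is therefore at least $(X_{t+1}-X_t)^2/(2\Lambda)$, whence
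$$R_t-1-\ln R_t\le\frac{(R_t-1)^2}{R_t}\le\frac{2\Lambda}{a^2}\,G^i_t.$$
The term with $t+1=T$ is at most $X_T/a$. By (5) and (8), the right side of (9) is finite.

The stopped martingale $r/P$ has mean one. Fatou's lemma, applied to the stopped positive process $\ln(P/r)+r/P$, now shows that $\lim r/P>0$ a.s. on $\{T=\infty\}$. On that event $D\le MP/r$ is a.s. bounded. ∎

**Proof of Proposition 2.** In both examples $\mathcal S=\{-1,+1\}$.

*Part i).* Take two traders with equal initial consumption. Under both beliefs the states are independent, with
$$p^1(\sigma_t=+1)=p^2(\sigma_t=-1)=\big(1+e^{-3^t}\big)^{-1}.$$
The log-likelihood ratio over a block of dates ending at $t$ is $\sum_\tau3^\tau\sigma_\tau$. It has the sign of $\sigma_t$ and modulus at least $3^t/2$. So the wrong model is ahead on that block with probability at most $e^{-3^t}$. This gives A5(a) and, by Borel–Cantelli, orthogonality.

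Since $c^1/c^2=(p^1/p^2)^{1/\gamma}$, the smaller share at date $t\ge1$ is at most $e^{-3^t/(2\gamma)}$. Hence $\sum_t|\Phi(\sigma^t)-1|<\infty$ on every path.

The limit (7) did not use A5. By Step 2 its left side is monotone in $n$, and it equals $1$ at $n=0$ and $Z(h)$ at $n=1$. Thus $|Z-1|\le|\Phi-1|$, and $D$ has a finite positive limit on every path.

*Part ii).* There are three traders. The plan is to make the marginal utility of trader 1 oscillate while the likelihoods of traders 2 and 3 move in opposite directions.

*Beliefs.* Let $p^1$ be the law of fair coin tosses. I define $p^2$ and $p^3$ by specifying the positive $p^1$-martingales $L^j=p^j/p^1$ in stages $k=1,2,\dots$. Put $n=2^k$ and $\ell_k=e^{4-4^k}$. Stage $k$ starts with $L^2=L^3=\ell_k$ and has two phases.

- *Walk,* for $\lfloor4^k/k\rfloor$ dates. With $m$ the sum of the states drawn so far in this phase, set
$$L^2=\ell_k\Big(1+\frac m{2n}\Big),\qquad L^3=\ell_k\Big(1-\frac m{2n}\Big).\tag{10}$$
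Abort if $|m|$ reaches $n$.
- *Descent,* for $100\cdot4^k$ dates. In state $s$, each $L^j$ changes by $s\min\{L^j/2,\,L^j-\ell_{k+1}\}$. Abort at the end unless both equal $\ell_{k+1}$.

After aborting, $p^2$ and $p^3$ continue as i.i.d. laws giving $+1$ probability $3/4$ and $1/4$, respectively. All one-step probabilities lie in $[1/4,3/4]$, so A2 and A5(b) hold.

Under $p^1$, the walk aborts with probability at most $2e^{-k/2}$. This follows from the bound $\Pr(\max_{t\le N}|S_t|\ge n)\le2e^{-n^2/(2N)}$ for simple random walk (Hoeffding, 1963). In the descent, each date multiplies the mean of $\sqrt{L^j}\,\mathbf 1\{L^j>\ell_{k+1}\}$ by at most $(\sqrt{3/2}+\sqrt{1/2})/2<e^{-0.03}$. So the descent aborts with probability at most $3e^{-4^k}$. These bounds are summable, and each stage is completed with positive probability. Hence the event $A$ of never aborting has $p^1(A)>0$.

By the maximal inequality for nonnegative martingales and Borel–Cantelli, $p^1$-a.s. on $A$ we have $L^j\le\sqrt{\ell_k}$ throughout stage $k$ for all large $k$. That stage ends by date $O(4^k)$, so the decay is exponential. Under $p^2$ or $p^3$, stage $k$ is reached with probability at most $\ell_k$, so $A$ is null. Off $A$, beliefs are eventually distinct i.i.d. laws. Thus under each $p^i$, every $p^j/p^i$ with $j\ne i$ vanishes exponentially fast a.s. In particular, beliefs are orthogonal.

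*Utilities.* Let $\theta=0$ if $m\equiv0,1\pmod4$, and $\theta=1$ otherwise. For each $k$ and $|m|\le n$, with $\delta_k>0$ to be chosen, set
$$x=1+\frac{2+\theta}{4n},\qquad c^2=\delta_k\Big(2n+m+\frac\theta2\Big),\qquad c^3=\delta_k(2n-m),\qquad c^1=1-c^2-c^3.$$
With $L^2,L^3$ as in (10), prescribe $u_1'(c^1)=x$ and $u_j'(c^j)=x/L^j$ for $j=2,3$.

Within a stage, these values are strictly decreasing in consumption. For trader 1, $c^1$ depends only on $\theta$ and is lower when $x$ is higher. For the others, a unit change in $m$ changes $x$ by a factor below $1+\frac1{4n}$, and $L^j$ by a factor of at least $1+\frac1{3n}$. From stage to stage, the values of $x$ decrease to $1$ and those of $x/L^j$ increase to $\infty$.

So, if the $\delta_k$ are small and decrease fast enough, linear interpolation extends each prescription to a continuous decreasing bijection $u_i'$ of $(0,\infty)$ that is integrable at $0$. (Set $u_1'(1)=1$, and extend freely beyond the prescribed ranges.) These utilities satisfy A1.

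At each history, take as endowment the unique allocation with
$$u_1'(c^1)=L^2u_2'(c^2)=L^3u_3'(c^3),\qquad\sum_ic^i=1.$$
By concavity, it is an equilibrium at the prices (1). During walks it is the allocation prescribed above.

*Failure of efficiency.* I use the square-root argument of Kakutani (1948). At a walk date, the successors $m\pm1$ have different values of $\theta$. So $r(\cdot|h)$ takes the values $(1\pm\varepsilon_k)/2$, where $\varepsilon_k=1/(8\cdot2^k+5)$. Such a date multiplies $\sqrt{r/p^1}$, in conditional $p^1$-mean, by
$$\tfrac12\big(\sqrt{1+\varepsilon_k}+\sqrt{1-\varepsilon_k}\big)\le1-\varepsilon_k^2/8.$$
Every other date multiplies it by at most $1$ in conditional mean. If $t_k$ is the scheduled end of stage $k$, then
$$E^1\Big[\sqrt{r/p^1}\,(\sigma^{t_k});\,A\Big]\le\prod_{l\le k}\big(1-\varepsilon_l^2/8\big)^{\lfloor4^l/l\rfloor}\longrightarrow0,$$
because $\sum_l1/l=\infty$. By the Fact and Fatou's lemma, $r/p^1\to0$ $p^1$-a.s. on $A$. Since $p^{BMA}\ge\mu_1p^1$, it follows that $\Delta_t\to+\infty$ with positive $p^1$-probability. ∎
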